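# A sharp sampling error bound for the deep BSVIE solver with Lipschitz networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep solver of Gnoatto, García Trillos and Andersson for backward stochastic Volterra integral equations (BSVIEs) has an a posteriori error bound in terms of its expected loss. It is trained, however, on a fixed set of $M$ paths with $N$ time steps. We determine the cost of replacing the expected loss by the training loss. We consider decoupled equations in dimension $d\ge3$ with bounded, uniformly elliptic forward coefficients and a bounded Lipschitz feedback solution. The networks have arbitrary width and a fixed bound on their values and Lipschitz constants.

The mean-square error bound then acquires the term $\min\{1,(N^{d-1}/M)^{1/(d+1)}\}$, and for every such equation this term is optimal up to constants and $O(1/N)$. The bound therefore yields convergence exactly when $M\gg N^{d-1}$, and keeps its original rate exactly when $M\gtrsim N^{2d}$. For $d\ge5$, if the state at the evaluation date can be removed from the inputs of the control network, both thresholds drop to their square roots. When the driver does not depend on $Y$, the lower bound is attained by ReLU networks whose $MN$ training residuals all equal those of the exact solution.

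## 1 Introduction

A BSVIE is a backward equation whose data depend on the evaluation date $t$ as well as on the integration time $s$. Its control $Z_{t,s}$ therefore has two time indices. The solver of [11] represents $Y_t$ by a network with input $(t,X_t)$ and $Z_{t,s}$ by a network with input $(t,s,X_t,X_s)$. It minimizes the squared residual of the equation, summed over the evaluation dates of a grid with step $h=T/N$. For a class of decoupled equations, Theorem 4.2 of [11] states that
$$\text{mean-square error}\le C\,(h+\text{expected loss}).\tag{1}$$
The implemented algorithm reuses one set of $M$ Brownian paths over several epochs [11, Section 5.1]. The resulting sampling error is left open in [11, Remark 4.2]. We ask how much of (1) survives when the expected loss is replaced by the training loss.

A heuristic calculation shows the obstacle. In dimension $d\ge3$, the points $(t_k,W_{t_k})$ of one discretized Brownian path are typically at distance $\sqrt h$ from their nearest neighbours. The increments $\Delta W_k$ also have size $\sqrt h$. A function $\varphi$ with Lipschitz constant of order one can therefore satisfy $\varphi(t_k,W_{t_k})=\Delta W_k$ at most of these points. Although $\varphi$ is small, on this path the sum
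$$\sum_k\varphi(t_k,W_{t_k})^\top\Delta W_k$$
is comparable to the quadratic variation. It can cancel an error of order one in $Y$.

The Volterra structure makes this easier, because the input $X_t$ helps the network to tell the paths apart. The control network is trained on about $MN^2$ points of $\mathbb R^{2d+2}$, with spacing $\rho=(MN^2)^{-1/(2d+2)}$. When $\rho\le\sqrt h$, it should thus be able to hide a squared error of size $N\rho^2=(N^{d-1}/M)^{1/(d+1)}$. We prove that it can do so at all evaluation dates in a fixed interior time interval and on all paths at once. We also prove that it can hide no more.

Time discretizations of BSVIEs are studied in [22, 12, 9], and another deep learning scheme is given in [1]. For backward stochastic differential equations (BSDEs), a posteriori estimates go back to [4]. They were developed for the deep BSDE method [13] and its variants in [14, 20, 3]. These estimates involve expected losses. Upper bounds on the generalization error of other neural solvers are obtained in [5, 19].

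The closest earlier work is that of Reppen and Soner [21], to whom we owe the observation that a feedback trained on fixed paths can anticipate the noise. For a fixed number of dates, they prove that this happens as the hypothesis class becomes dense, and they give Rademacher upper bounds. See [2] for generalization bounds for learned controls. Here the class is fixed and equicontinuous, and anticipation is caused by refining the grid. The mechanism is related to the fact that pathwise stochastic integrals require regularity of the integrand beyond the Lipschitz condition; compare [10, 7].

Under the assumptions of Section 2, our contributions are the following.

1. We prove (1) with the training loss and an explicit sampling term, together with a matching lower bound for every admissible equation (Theorem 4.1). There is no logarithmic gap.
2. We show that a small Lipschitz change of the control network reproduces exactly, on the training set, a change of the free term supported away from $t=0$ and $t=T$ (Theorem 4.2). No other function of the same residuals can remove this obstruction.
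3. We show that a Lipschitz bound on the spatial derivative of the control network makes the sampling term independent of the grid (Proposition 5.1).

Section 2 states the assumptions, and Section 3 introduces the scheme and the training loss. Section 4 contains the error analysis. Section 5 treats ReLU networks and smoother networks, and Section 6 gives examples. Two lemmas are proved in the appendices.

## 2 Preliminaries

This section fixes the equation and the class of feedback functions. Let $W$ be an $\ell$-dimensional Brownian motion with filtration $(\mathcal F_t)_{t\in[0,T]}$. We write $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. Distances and Lipschitz constants refer to the maximum norm. By McShane's theorem [17], applied to each component and followed by truncation, a bounded Lipschitz function on a subset of a Euclidean space extends to the whole space with the same bound and the same constant.

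### 2.1 A decoupled forward-backward system

For $x_0\in\mathbb R^d$ and $t\in[0,T]$ we consider
$$\begin{cases}\displaystyle X_t=x_0+\int_0^tb(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dW_s,\\[6pt]\displaystyle Y_t=g(t,X_t,X_T)+\int_t^Tf(t,s,X_s,Y_s,Z_{t,s})\,ds-\int_t^TZ_{t,s}^\top\,dW_s,\end{cases}\tag{2}$$
where $Y$ is scalar.

**Assumption 1.** The functions $b,\sigma,f,g$ are $1/2$-Hölder in their time variables and Lipschitz in each of their other variables, with a common constant $K$.

**Assumption 2.** The drift $b$ is bounded, and the eigenvalues of $\sigma\sigma^\top$ lie in a fixed compact subset of $(0,\infty)$.

### 2.2 Feedback functions

Let $j\in\{1,2\}$ be the number of states that the control function receives.

- If $j=2$, then $\mathcal Z=\mathcal Z(t,s,\xi,x)$. This is the form of the networks in [11, Section 5.2]. It is needed in general when $g$ depends on $X_t$.
- If $j=1$, then $\mathcal Z$ does not depend on $\xi$. This is the reduced form used in [11, Section 4].

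**Throughout, either $j=2$ and $d\ge3$, or $j=1$ and $d\ge5$.** In both cases $jd\ge5$.

Let $\mathcal U_\Lambda$ be the set of pairs $u=(\mathcal Y,\mathcal Z)$ such that $\mathcal Y(t,x)\in\mathbb R$ and $\mathcal Z\in\mathbb R^\ell$ are bounded by $\Lambda$ and jointly $\Lambda$-Lipschitz. Let $\mathcal N_\Lambda\subset\mathcal U_\Lambda$ consist of the pairs of ReLU networks with three hidden layers. This is the architecture of [11] with unrestricted width.

**Assumption 3.** For some $u^*=(\mathcal Y^*,\mathcal Z^*)\in\mathcal U_{\Lambda/2}$, the processes $Y_t=\mathcal Y^*(t,X_t)$ and $Z_{t,s}=\mathcal Z^*(t,s,X_t,X_s)$ solve (2) for every $t$.

Positive constants $c,C$ may change from line to line. They may depend on the coefficients, on $x_0,T,d,\ell,\Lambda$, and on the parameters $A$ and $\tau$ where these occur. They never depend on $M$ or $N$. The phrase "for large $N$" refers to a threshold with the same dependence.

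## 3 Temporal discretization and the training loss

We first recall the time discrete problem of [11] and then replace its expectation by an average over the training set.

### 3.1 The time discrete problem

Put $h=T/N$, $t_k=kh$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$, and let $\pi(t)=k$ for $t\in[t_k,t_{k+1})$. Let $X^\pi$ be the Euler–Maruyama scheme for $X$. We use the standard bounds, for $p\ge2$,
$$\sup_{t<T}\mathbb E|X_t-X^\pi_{\pi(t)}|^2\le Ch,\qquad \mathbb E\max_k|X_k^\pi|^p\le C_p,\qquad\mathbb E|X_k^\pi-X_n^\pi|^p\le C_p|t_k-t_n|^{p/2}.\tag{3}$$
By [16, Theorem 2.1], the transition densities of the Euler scheme have Gaussian upper bounds, uniformly in $N$, if the drift is bounded and $\sigma\sigma^\top$ is bounded, uniformly elliptic and Hölder in space. Hence, for $n<k$ and Borel sets $Q\subset\mathbb R^d$,
$$\mathbb P(X^\pi_k\in Q\mid\mathcal F_{t_n})\le C\operatorname{vol}(Q)\,(t_k-t_n)^{-d/2}.\tag{4}$$

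Set $p_k=(t_k,X^\pi_k)$. Set $q_n=p_n$ if $j=2$, and $q_n=t_n$ if $j=1$. After reordering its arguments, $\mathcal Z$ is evaluated at the points $(q_n,p_k)\in\mathbb R^{jd+2}$, $0\le n\le k<N$. Given $u$, let $Y_n^\pi=\mathcal Y(p_n)$ and $Z^\pi_{n,k}=\mathcal Z(q_n,p_k)$. Define
$$S_n(\mathcal Z)=\sum_{k=n}^{N-1}\mathcal Z(q_n,p_k)^\top\Delta W_k,$$
$$R_n(u)=Y_n^\pi-\sum_{k=n}^{N-1}f(t_n,t_k,X_k^\pi,Y_k^\pi,Z_{n,k}^\pi)h+S_n(\mathcal Z)-g(t_n,X_n^\pi,X_N^\pi).$$
The expected loss and the error are
$$\mathcal L(u)=\sum_{n=0}^{N-1}\mathbb E|R_n(u)|^2h,$$
$$\operatorname{Err}(u)=\int_0^T\mathbb E|Y_t-Y^\pi_{\pi(t)}|^2dt+\int_0^T\!\!\int_t^T\mathbb E|Z_{t,s}-Z^\pi_{\pi(t),\pi(s)}|_2^2\,ds\,dt.$$
Both are deterministic functionals of $u$. For a trained pair, they measure its performance on a new path.

### 3.2 The training loss

The training set consists of $M$ independent copies of the increments. A superscript $m$ marks quantities computed from the $m$-th copy. Put
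$$\widehat{\mathcal L}(u)=\frac1M\sum_{m=1}^M\sum_{n=0}^{N-1}|R_n^m(u)|^2h,\qquad\|S\varphi\|_M^2=\frac1M\sum_{m=1}^M\sum_{n=0}^{N-1}|S_n^m(\varphi)|^2h.$$
For $\mathcal V\subset\mathcal U_\Lambda$ and $A>0$, define
$$\mathcal G_A(\mathcal V)=\mathbb E\sup_{u\in\mathcal V}\big(\operatorname{Err}(u)-A\widehat{\mathcal L}(u)\big)^+.$$
This is the mean of the smallest nonnegative remainder for which $\operatorname{Err}\le A\widehat{\mathcal L}+\text{remainder}$ holds throughout $\mathcal V$. Like (1), it makes no assumption on the optimizer. The supremum is measurable, since both functionals are continuous and $\mathcal V$ is separable for locally uniform convergence.

Finally, set
$$\rho=\min\Big\{N^{-1/2},(MN^j)^{-\frac1{j(d+1)}}\Big\},\qquad\omega=N\rho^2=\min\Big\{1,\Big(\frac{N^{d-1}}{M^{2/j}}\Big)^{\frac1{d+1}}\Big\}.\tag{5}$$
The conditions $M\le N^{jd}$, $\rho\ge1/N$ and $\omega\ge1/N$ are equivalent.

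## 4 Error analysis

Our main result identifies $\omega$ as the sampling term.

**Theorem 4.1.** *Let Assumptions 1–3 hold. For large $N$, the following statements are true.*

1. *There is a constant $C_0$ such that, for all $M$,*
$$\mathcal G_{C_0}(\mathcal U_\Lambda)\le C(h+\omega).$$
2. *For every $A>0$ and all $M$,*
$$\mathcal G_A(\mathcal N_\Lambda)\ge c\,\omega-Ch.$$
3. *Suppose that $f$ does not depend on $y$ and that $M\le N^{jd}$. With probability at least $1-e^{-c\sqrt N}$, there is $u\in\mathcal N_\Lambda$ such that*
$$R_n^m(u)=R_n^m(u^*)\ \text{ for all }m,n,\qquad\operatorname{Err}(u)\ge c\,\omega-Ch.$$

Parts 1 and 2, together with (5), give the following thresholds.

**Corollary 4.1.** *Let Assumptions 1–3 hold. Fix $A\ge C_0$ and a class $\mathcal V$ with $\mathcal N_\Lambda\subset\mathcal V\subset\mathcal U_\Lambda$, and let $N\to\infty$ with $M=M_N$. Then*
$$\mathcal G_A(\mathcal V)\to0\iff M/N^{j(d-1)/2}\to\infty,$$
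$$\mathcal G_A(\mathcal V)=O(h)\iff\liminf M/N^{jd}>0.$$

For a given $M$, the smallest value of $h+\omega$ has order $M^{-1/(jd)}$ and is reached for $N\asymp M^{1/(jd)}$. Beyond this point, refining the grid weakens the best available guarantee.

The proof of Theorem 4.1 has four steps.

1. **Stability.** We bound the error by the expected loss.
2. **Reduction to stochastic sums.** We bound the expected loss by the training loss and a supremum of $\|S\varphi\|_M^2$ over small Lipschitz functions.
3. **An upper bound on anticipation.** We estimate this supremum scale by scale.
4. **Exact interpolation.** We prescribe the sums $S_n^m(\varphi)$ simultaneously, which gives the lower bounds.

The first step follows [4, 14, 11]. We include its proof because our $f$ and $g$ are more general than those of [11, Theorem 4.2].

**Lemma 4.1.** *Under Assumptions 1–3, $\mathcal L(u^*)+\operatorname{Err}(u^*)\le Ch$. For large $N$, every $u\in\mathcal U_\Lambda$ satisfies $\operatorname{Err}(u)\le C(h+\mathcal L(u))$.*

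*Proof.* The bound on $\operatorname{Err}(u^*)$ follows from (3) and the Lipschitz property of $u^*$. Subtracting (2) at $t=t_n$ from $R_n(u^*)$ and using Itô's isometry gives $\mathbb E|R_n(u^*)|^2\le Ch$ in the same way.

Let $\delta$ denote the difference between a discrete quantity for $u$ and the same quantity for $u^*$. Fix $n$, and set
$$V_n=\delta Y_n,\qquad V_{k+1}=V_k-\delta f_{n,k}h+\delta Z_{n,k}^\top\Delta W_k.$$
Then $V_N=\delta R_n$. Orthogonality and Young's inequality give
$$\mathbb E V_{k+1}^2\ge(1-4K^2h)\mathbb EV_k^2+\tfrac h2\mathbb E|\delta Z_{n,k}|_2^2-\tfrac h2\mathbb E|\delta Y_k|^2.$$
Put $a_n=\sum_{k=n}^{N-1}\mathbb E|\delta Y_k|^2h$. Iterating in $k$ yields
$$\mathbb E|\delta Y_n|^2+\sum_{k=n}^{N-1}\mathbb E|\delta Z_{n,k}|_2^2h\le C\big(\mathbb E|\delta R_n|^2+a_n\big).\tag{6}$$
In particular, $a_n-a_{n+1}\le Ch(\mathbb E|\delta R_n|^2+a_n)$. For small $h$, Grönwall's lemma gives $a_0\le C\sum_n\mathbb E|\delta R_n|^2h$, and this is at most $C(\mathcal L(u)+h)$. Now multiply (6) by $h$, sum over $n$, and use the bound on $\operatorname{Err}(u^*)$. ∎

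For the second step, put
$$r=M^{-1/(2jd)},\qquad H=M^{1/(30jd)}.$$
Let $\Omega_H$ be the event that all training states lie in $[-H,H]^d$. For $\mathcal V\subset\mathcal U_\Lambda$, let $\Phi(\mathcal V)$ consist of those differences $\mathcal Z-\mathcal Z'$ of control functions from $\mathcal V$ that are bounded by $r$ whenever their state arguments lie in $[-H,H]^d$. As in [18], we only need to control the lower tail of the empirical average.

**Lemma 4.2.** *Under Assumptions 1–3, there is $C_0$ such that, for large $N$, all $M$ and all $\mathcal V\subset\mathcal U_\Lambda$,*
$$\mathcal G_{C_0}(\mathcal V)\le C\Big(h+r^2+\mathbb E\Big[\mathbf 1_{\Omega_H}\sup_{\varphi\in\Phi(\mathcal V)}\|S\varphi\|_M^2\Big]\Big).$$

*Proof.* Round the function values to precision $cr$ on a grid of mesh $cr$, and keep one member of $\mathcal V$ for each pattern that occurs. This gives a finite deterministic set $\mathcal V_0\subset\mathcal V$ with
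$$\log(1+\#\mathcal V_0)\le CH^{jd}r^{-(jd+2)}\log(2/r).$$
Each $u\in\mathcal V$ is within $r$ of some $u'\in\mathcal V_0$ when the state arguments lie in $[-H,H]^d$.

By (3), one path leaves this cube with probability at most $CM^{-2}$. Thus $\mathbb P(\Omega_H^c)\le C/M\le Cr^2$. The Lipschitz property of $f$ and orthogonality of the increments give
$$\mathcal L(u)\le2\mathcal L(u')+Cr^2.\tag{7}$$
On $\Omega_H$ we also have
$$\widehat{\mathcal L}(u')\le2\widehat{\mathcal L}(u)+Cr^2+4\|S(\mathcal Z-\mathcal Z')\|_M^2.\tag{8}$$

Let $V=\sum_n|R_n(u')|^2h$ and $B=M^{1/30}$. Every moment of $V$ is bounded uniformly in $u'$ and $N$. Hence
$$\mathcal L(u')\le\mathbb E[V\wedge B]+B^{-30}\mathbb EV^{31}\le\mathbb E[V\wedge B]+C/M.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, independence of the paths gives
$$\mathbb E\exp\Big(\frac M{2B}\big(\mathbb E[V\wedge B]-2\widehat{\mathcal L}(u')\big)\Big)\le1.$$
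Summing over $\mathcal V_0$ and applying Jensen's inequality, we obtain
$$\mathbb E\max_{u'\in\mathcal V_0}\big(\mathcal L(u')-2\widehat{\mathcal L}(u')\big)^+\le\frac CM+\frac{2B}M\log(1+\#\mathcal V_0)\le CM^{-\frac25+\frac1{jd}}\le Cr^2.$$
Here we used $\log(2/r)\le CM^{1/30}$ and $jd\ge5$. On $\Omega_H$, combine this bound with (7), (8) and Lemma 4.1. On $\Omega_H^c$, use that $\operatorname{Err}\le C$ on $\mathcal U_\Lambda$. ∎

The third step is the following estimate.

**Lemma 4.3.** *Let Assumptions 1–2 hold and let $M\ge N^{j(d-1)/2}$. For every $r\in(0,1]$,*
$$\mathbb E\sup\big\{\|S\varphi\|_M^2:\ \|\varphi\|_\infty\le r,\ \operatorname{Lip}(\varphi)\le1\big\}\le C(r^2+\omega).$$

The proof is in Appendix A. A union bound over the whole function class at each scale would lose a factor $N$. We avoid this loss by grouping the evaluation dates according to the position of $q_n$ and treating each group separately.

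For the fourth step, fix $\tau\in(0,T/2)$ and put
$$\mathcal I=\{n:\tau\le t_n\le T-\tau\},\qquad\mathcal K=\{k<N:t_k\ge T-\tau/2\}.$$
We shall change the residuals with $n\in\mathcal I$ by using the increments with $k\in\mathcal K$. Let $\eta\in(0,1)$ and $\varepsilon=\eta\rho$. Write $P^m_{n,k}=(q_n^m,p_k^m)$ for the training inputs, and let $\mathcal P_{-m}$ be the set of inputs from paths other than $m$. For $n\in\mathcal I$ and $k\in\mathcal K$, define
$$\gamma_k^m=\mathbf 1\big\{|\Delta W_k^m|_2\ge\eta\sqrt h\ \text{ and }\ |p_k^m-p^m_{k'}|>\varepsilon\text{ for all }k'\ne k\big\},$$
$$\chi_{n,k}^m=\min\big\{1,\operatorname{dist}(P_{n,k}^m,\mathcal P_{-m})/\varepsilon\big\},\qquad G_n^m=\sum_{k\in\mathcal K}\gamma_k^m\chi^m_{n,k}.$$
Thus $G_n^m$ is a smoothed count of the increments available for the residual $R_n^m$.

**Lemma 4.4.** *Under Assumptions 1–2, there is $\eta>0$ such that, for large $N$ and $M\le N^{jd}$,*
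$$\mathbb P\big(G_n^m\ge\#\mathcal K/4\ \text{ for all }m\text{ and all }n\in\mathcal I\big)\ge1-e^{-c\sqrt N}.$$

The proof is in Appendix B. The lemma does not assert that the inputs are well separated. The points $P^m_{n,k}$ and $P^m_{n',k}$ can be close for all $k$ at once, so the corrections at different evaluation dates must be made compatible.

**Theorem 4.2.** *Let Assumptions 1–2 hold and let $\tau\in(0,T/2)$. For large $N$ and $M\le N^{jd}$, the following holds with probability at least $1-e^{-c\sqrt N}$.*

*Let $a>0$, and let $\delta:[0,T]\times\mathbb R^d\to\mathbb R$ vanish for $t\notin[\tau,T-\tau]$ and satisfy $|\delta(t,x)-\delta(t',x)|\le a|t-t'|^{1/2}$. For every pair $(\mathcal Y,\mathcal Z)$ there is a function $\varphi$, with the same arguments as $\mathcal Z$, such that*
$$\|\varphi\|_\infty\le Ca\sqrt h,\qquad\operatorname{Lip}(\varphi)\le Ca/\sqrt\omega,$$
$$R_n^m(\mathcal Y,\mathcal Z+\varphi)=R_n^m(\mathcal Y,\mathcal Z)-\delta(t_n,X_N^m)\quad\text{for all }m,n.\tag{9}$$

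The right-hand side of (9) is the residual of $(\mathcal Y,\mathcal Z)$ for the equation with free term $g+\delta$.

*Proof.* We work on the event of Lemma 4.4, where $G_n^m\ge cN$. For $n\in\mathcal I$ and $k\in\mathcal K$, put
$$e^m_{n,k}=\frac{\gamma_k^m\chi_{n,k}^m}{G_n^m}\,\frac{\Delta W_k^m}{|\Delta W_k^m|_2^2},$$
and put $e^m_{n,k}=0$ for all other indices. For $n,n'\in\mathcal I$ and $k\in\mathcal K$ we have
$$\sum_{i\in\mathcal K}(e^m_{n,i})^\top\Delta W_i^m=1,\qquad|e^m_{n,k}|\le C\sqrt h\,\gamma_k^m\chi^m_{n,k},\qquad|e^m_{n,k}-e^m_{n',k}|\le\frac{C\sqrt h}\varepsilon|q_n^m-q_{n'}^m|.\tag{10}$$
The last bound holds because, between $n$ and $n'$, each $\chi$ changes by at most $|q_n^m-q_{n'}^m|/\varepsilon$, and $G$ changes by at most $N$ times that amount.

*Values on the training set.* We set $\varphi(P^m_{n,k})=\alpha_n^me_{n,k}^m$, with $\alpha_n^m=0$ for $n\notin\mathcal I$. Then (9) holds for $n\notin\mathcal I$. For $n\in\mathcal I$, it is a scalar equation for $\alpha=\alpha_n^m$:
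$$\alpha=-\delta(t_n,X_N^m)+\sum_{k=n}^{N-1}\big[f(t_n,t_k,X_k^m,Y_k^m,Z_{n,k}^m+\alpha e_{n,k}^m)-f(t_n,t_k,X_k^m,Y_k^m,Z_{n,k}^m)\big]h.$$
The sum vanishes at $\alpha=0$ and is $C\sqrt h$-Lipschitz in $\alpha$. For large $N$ there is therefore a unique solution. Since $|\delta|\le a\sqrt T$, it satisfies
$$|\alpha_n^m|\le Ca,\qquad|\alpha_n^m+\delta(t_n,X_N^m)|\le Ca\sqrt h.$$
Distinct grid times differ by at least $h$, so for all $n,n'$,
$$\sqrt h\,|\alpha_n^m-\alpha_{n'}^m|\le Ca\sqrt h\,|t_n-t_{n'}|^{1/2}\le Ca|t_n-t_{n'}|.\tag{11}$$

*The Lipschitz bound.* Consider two inputs $P^m_{n,k}$ and $P^{m'}_{n',k'}$ at distance $D$.

- If $m\ne m'$, both assigned values are at most $Ca\sqrt h\,D/\varepsilon$, by (10) and the definition of $\chi$.
- If $m=m'$ and $k\ne k'$, either both values vanish or $D>\varepsilon$, by the definition of $\gamma$. The same bound follows.
- If $m=m'$, $k=k'$ and $n,n'\in\mathcal I$, then (10) and (11) bound the difference by $Ca(1+\sqrt h/\varepsilon)D$.
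- If $m=m'$, $k=k'$ and, say, $n'\notin\mathcal I$, then $\alpha^m_{n'}=0$ and (11) bounds the difference by $CaD$.

Since $1+\sqrt h/\varepsilon\le C/\sqrt\omega$, the assigned values define a $Ca/\sqrt\omega$-Lipschitz function on the inputs, bounded by $Ca\sqrt h$. McShane's theorem extends it. ∎

It remains to assemble the steps. We also use Lemma 5.1 below, an approximation result independent of this section.

*Proof of Theorem 4.1.* If $\omega=1$, part 1 follows from the boundedness of $\operatorname{Err}$. Suppose that $\omega<1$. On $\Omega_H$, truncating the components of $\varphi\in\Phi(\mathcal U_\Lambda)$ at $\pm r$ does not change $\|S\varphi\|_M$. After division by $\max\{1,2\Lambda\}$, Lemma 4.3 applies to the truncated function. Lemma 4.2 then gives the bound $C(h+r^2+\omega)$. Part 1 follows from
$$r^2=M^{-1/(jd)}=\omega^{\frac{d+1}{2d}}N^{-\frac{d-1}{2d}}\le\omega+1/N.$$

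For part 2 we may assume $M\le N^{jd}$, since otherwise $\omega<1/N$. For $\tau\le T/4$ and $\theta>0$, let
$$\delta(t)=\theta\sqrt\omega\,\big(1-|t-2\tau|/\tau\big)^+.$$
Apply Theorem 4.2 to the pair $(\mathcal Y^*+\delta,\mathcal Z^*)$ with $a=\theta\sqrt{\omega/\tau}$, and set $u=(\mathcal Y^*+\delta,\mathcal Z^*+\varphi)$. For each $\tau$ we can choose $\theta$, independently of $M$ and $N$, so that $u\in\mathcal U_{3\Lambda/4}$.

By (9), the residuals of $u$ and $u^*$ differ only through the $y$-argument of $f$. Hence, for $h\le\tau/2$,
$$|R_n^m(u)-R_n^m(u^*)|\le K\sum_k\delta(t_k)h\le3K\tau\theta\sqrt\omega.$$
If $f$ does not depend on $y$, the residuals coincide. In either case,
$$\widehat{\mathcal L}(u)\le2\widehat{\mathcal L}(u^*)+18TK^2\tau^2\theta^2\omega,$$
$$\operatorname{Err}(u)\ge\frac12\sum_n\delta(t_n)^2h-\operatorname{Err}(u^*)\ge\frac{\tau\theta^2\omega}{16}-Ch.$$
By Lemma 5.1 we may replace $u$ by an element of $\mathcal N_\Lambda$, without changing any training residual and while changing $\operatorname{Err}$ by at most $h$. Taking $\tau=T/4$ proves part 3.

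For part 2, choose $\tau$ so that also $18ATK^2\tau\le1/32$. With probability at least $1/2$,
$$\operatorname{Err}(u)-A\widehat{\mathcal L}(u)\ge\frac{\tau\theta^2\omega}{32}-Ch-2A\widehat{\mathcal L}(u^*).$$
Since $\mathbb E\widehat{\mathcal L}(u^*)=\mathcal L(u^*)\le Ch$, the claim follows. ∎

**Remark 4.1.** In part 3 all training residuals agree. A different weighting of the dates, a different norm, or a different division into mini-batches therefore cannot distinguish $u$ from $u^*$.

## 5 Neural network details

We first show that ReLU networks with three hidden layers realize the functions used above. We then show that control of one more derivative removes the dependence on the grid.

### 5.1 ReLU networks

**Lemma 5.1.** *Let $F:\mathbb R^D\to\mathbb R$ be bounded by $\lambda>0$ and $\lambda$-Lipschitz. Let $\mathcal P\subset[-H,H]^D$ be finite, and let $\epsilon>0$. There is a ReLU network with three hidden layers that equals $F$ on $\mathcal P$, is within $\epsilon$ of $F$ on $[-H,H]^D$, and is bounded by $\lambda$ and $(\lambda+\epsilon)$-Lipschitz on $\mathbb R^D$.*

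*Proof.* The function
$$\zeta(x)=\lambda\Big(1-\frac1D\sum_i(|x_i|-H)^+\Big)^+$$
is a $\lambda$-Lipschitz network with two hidden layers. It equals $\lambda$ on $[-H,H]^D$ and vanishes outside a larger cube $Q$.

Mollify $F$ and approximate the result in $C^1(Q)$ by a trigonometric polynomial. Each term is a smooth function of one linear form, and we replace that function by a fine piecewise linear interpolant. This gives networks with one hidden layer that are $(\lambda+\epsilon/2)$-Lipschitz on $Q$ and uniformly as close to $F$ on $Q$ as we wish.

Next, correct the values at the points $p\in\mathcal P$ by adding multiples of the bumps $(\beta-\sum_i|x_i-p_i|)^+$. Here $\beta$ is fixed so that their supports are disjoint. The required multiples are arbitrarily small. We obtain a network $F_1$ with two hidden layers that interpolates $F$, and that is $(\lambda+\epsilon)$-Lipschitz and within $\epsilon$ of $F$ on $Q$.

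Finally, $(F_1+\zeta)^+-(F_1-\zeta)^+-\zeta$ is the truncation of $F_1$ to $[-\zeta,\zeta]$. It uses a third hidden layer and has all the stated properties. ∎

We apply the lemma to each component, with $\mathcal P$ the set of training inputs. As $H\to\infty$ and $\epsilon\to0$, the error of the resulting pair converges to that of the original pair by dominated convergence.

### 5.2 Networks with a Lipschitz derivative

Let $\mathcal U'_\Lambda\subset\mathcal U_\Lambda$ consist of the pairs for which the Jacobian $D_x\mathcal Z$ in the last state variable exists and is $\Lambda$-Lipschitz.

**Proposition 5.1.** *Under Assumptions 1–3, for large $N$ and all $M$,*
$$\mathcal G_{C_0}(\mathcal U'_\Lambda)\le C\big(h+M^{-1/(2jd)}\big).$$

*Proof.* By Lemma 4.2, it suffices to bound $|S_n(\varphi)|$, for $\varphi\in\Phi(\mathcal U'_\Lambda)$ and paths that stay in $[-H,H]^d$, by a variable that does not depend on $\varphi$ and has $L^2$-norm at most $C\sqrt r$. If $r<h$, the variable $Cr\sum_k|\Delta W_k|$ suffices.

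If $r\ge h$, we use the sewing argument of rough path theory, in the discrete form of [7]. Write $\varphi_k=\varphi(q_n,p_k)$ and $\varphi_k'=D_x\varphi(q_n,p_k)$. A difference quotient with step $\sqrt r$ inside the cube shows that $|\varphi_k'|\le C\sqrt r$. For indices $n\le a<b\le N$, put
$$\mathbb X_{a,b}=\sum_{k=a}^{b-1}(X_k^\pi-X_a^\pi)\Delta W_k^\top,\qquad I_{a,b}=\sum_{k=a}^{b-1}\big(\varphi_a+\varphi_a'(X_k^\pi-X_a^\pi)\big)^\top\Delta W_k.$$
Then $S_n(\varphi)=\sum_{k\ge n}I_{k,k+1}$. By (3) and Burkholder's inequality, $\|\mathbb X_{a,b}\|_{L^4}\le C(t_b-t_a)$. For $a<i<b$, Taylor's formula bounds $|I_{a,i}+I_{i,b}-I_{a,b}|$ by
$$C\big(|X_i^\pi-X_a^\pi|^2+t_i-t_a\big)|W_{t_b}-W_{t_i}|+C\big(|X_i^\pi-X_a^\pi|+t_i-t_a\big)|\mathbb X_{i,b}|.$$
This variable does not depend on $\varphi$ and has $L^2$-norm at most $C(t_b-t_a)^{3/2}$.

Divide $[t_n,T]$ into at most $C/r$ grid intervals of length at most $r$. Bisect them repeatedly, as evenly as the grid allows, down to single steps. At depth $l$ the intervals have length at most $(2/3)^lr$ and total length at most $T$. The bounds for all splittings thus add up to at most $C\sqrt r$ in $L^2$.

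On each initial interval, $|I_{a,b}|\le C(r|W_{t_b}-W_{t_a}|+\sqrt r\,|\mathbb X_{a,b}|)$. These bounds also add up to at most $C\sqrt r$ in $L^2$. ∎

We do not claim that the exponent in Proposition 5.1 is optimal.

## 6 Examples

The first example is a test problem from [11]. In the second, the threshold governs every minimizer of a regularized problem.

### 6.1 Example 1: Additive noise

Example 1A of [11] has $d=5$ and $X_t=x_0+\mu t+\sigma W_t$, with $\sigma$ diagonal and invertible. Its driver is Lipschitz and does not depend on $y$. With $\overline X$ the mean of the coordinates, its solution is
$$Y_t=t\sin(5\overline X_t),\qquad Z_{t,s}=t\cos(5\overline X_s)\,\sigma\mathbf 1.$$
Assumptions 1–3 hold for large $\Lambda$ and both values of $j$, so all three parts of Theorem 4.1 apply. The thresholds are as follows.

| Input of $\mathcal Z$ | Remainder tends to zero | Remainder is $O(h)$ |
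|---|---|---|
| $(t,s,X_s)$ | $M\gg N^2$ | $M\gtrsim N^5$ |
| $(t,s,X_t,X_s)$ | $M\gg N^4$ | $M\gtrsim N^{10}$ |

The input $X_t$ is redundant in this example, yet supplying it squares both thresholds.

### 6.2 Example 2: A threshold for all regularized minimizers

Let $X=W$, $f=0$ and $g(t,\xi,x)=\psi(t)\sin x_1$, where $\psi(t)=(1-|4t/T-2|)^+$. The solution is
$$Y_t=\psi(t)e^{-(T-t)/2}\sin W_t^1,\qquad Z_{t,s}=\psi(t)e^{-(T-s)/2}\cos(W_s^1)\,(1,0,\dots,0)^\top.$$
Fix a sufficiently large $\Lambda$ and any positive sequence $\lambda_N\to0$. Consider the minimizers over $\mathcal U_\Lambda$ of
$$\widehat{\mathcal L}(u)+\lambda_N\big(\|\mathcal Y\|_\infty^2+\|\mathcal Z\|_\infty^2\big).$$
They exist by the Arzelà–Ascoli theorem.

Suppose first that $M/N^{j(d-1)/2}\to\infty$. Every minimizer satisfies $\widehat{\mathcal L}(u)\le\widehat{\mathcal L}(u^*)+C\lambda_N$. By part 1 of Theorem 4.1, the largest error among the minimizers tends to zero in mean.

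Suppose instead that $M\le N^{j(d-1)/2}$, so that $\omega=1$. Apply Theorem 4.2 to the pair $(0,0)$ with $\delta=-g$ and $\tau=T/4$. With probability at least $1-e^{-c\sqrt N}$, it gives $(0,\varphi)\in\mathcal U_\Lambda$ with training loss exactly zero and $\|\varphi\|_\infty\le C\sqrt h$. Every minimizer then satisfies
$$\|\mathcal Y\|_\infty^2+\|\mathcal Z\|_\infty^2\le Ch.$$
All minimizers therefore converge to zero in probability, and their relative error tends to one, however small $\lambda_N$ is.

### 6.3 Comparison with existing results

For fixed parameters, the Monte Carlo estimate of the loss has mean-square error $O(1/M)$, as noted in [11, Section 3.2]. Theorem 4.1 concerns parameters chosen after the sample has been seen. An independent validation set estimates $\mathcal L$ itself, and Lemma 4.1 then applies.

Our lower bounds allow the width to grow with $M$ and $N$, and they do not assert that a particular optimizer finds the networks we construct. They therefore do not question the fixed-width experiments of [11]. They show that a guarantee based only on the training loss and on bounds for the values and Lipschitz constants needs the sample sizes of Corollary 4.1. Coupled systems and the dimensions excluded in Section 2.2 are not treated here.

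## Appendix A. Proof of Lemma 4.3

We use a multiscale decomposition of Lipschitz functions in the manner of [8]. By hypothesis, $\rho^{-j(d+1)}=MN^j$ and $\rho^2\le1/N$.

For $s>0$, call a product of intervals $[is,(i+1)s)$, $i\in\mathbb Z$, an $s$-cube. Let $\mathcal H_s$ be the set of functions $\mathbb R^{jd+2}\to[-1,1]^\ell$ that are constant on $s$-cubes. We claim that, for $s=\kappa\rho\le2$ with $\kappa\ge1$,
$$\mathbb E\sup_{\psi\in\mathcal H_s}\|S\psi\|_M^2\le C(1+N\kappa^{-5/2}).\tag{12}$$

**Step 1: truncation.** Put $B=\kappa^{1/(2d)}$. If $j=2$, put $L=\lceil\kappa^{9/2}\rceil$, and call $n$ *regular* when $|X_n^\pi|\le B$ and at most $L$ of the points $p_0,\dots,p_n$ lie in the $s$-cube of $p_n$. If $j=1$, put $L=1$ and call every $n$ regular. In both cases, regularity of $n$ is $\mathcal F_{t_n}$-measurable.

For $j=2$, (4) bounds the expected number of later visits to the cube of $p_n$ by
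$$\sum_{i\ge1}\min\{1,Cs^d(ih)^{-d/2}\}\le Cs^2/h\le C\kappa^2,$$
where we used $d\ge3$. In each cube, the number of visits after the first $L$ equals the number of visits followed by at least $L$ more. Markov's inequality and (3) therefore give
$$\sum_n\mathbb P(n\text{ is not regular})\,h\le C\kappa^2/L+CB^{-5d}\le C\kappa^{-5/2}.$$

Let $S_n'(\psi)$ be obtained from $S_n(\psi)$ by keeping only the terms for which $n$ is regular and $|X_k^\pi|\le B$. The event $E_{n,k}$ that the $k$-th term is discarded is $\mathcal F_{t_k}$-measurable. By the Cauchy–Schwarz inequality,
$$\sum_n\mathbb E\sup_{\psi\in\mathcal H_s}|S_n(\psi)-S_n'(\psi)|^2h\le CN\sum_n\sum_{k\ge n}\mathbb P(E_{n,k})h^2\le CN\kappa^{-5/2}.\tag{13}$$

**Step 2: one group of evaluation dates.** At most $\nu\le CB^ds^{-(d+1)}$ cubes of $\mathbb R^{d+1}$ meet $[0,T]\times[-B,B]^d$. We divide the regular dates into groups.

- If $j=2$, there is one group for each such cube $Q$. It contains the regular $n$ with $p_n\in Q$.
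- If $j=1$, each date forms its own group.

The number $\nu'$ of groups is thus $\nu$ or $N$, respectively. Each path contributes at most $L$ dates to a group.

Fix a group and put $w_n=L^{-1}\mathbf 1\{n\text{ belongs to the group}\}$. These weights are adapted, and their sum is at most one. For the dates in the group, on every path, $S_n'(\psi)$ equals
$$\Sigma_n(v)=\sum_{k=n}^{N-1}\mathbf 1\{|X_k^\pi|\le B\}\,v(p_k)^\top\Delta W_k.$$
Here $v$ is constant on $s$-cubes and is the same for all dates and paths in the group. It is determined by $\ell\nu$ numbers in $[-1,1]$. The function $v\mapsto\sum_{m,n}w_n^m\Sigma_n^m(v)^2$ is convex, so its maximum is attained at one of $2^{\ell\nu}$ sign patterns.

For a fixed pattern, $\mathbb E[e^{\lambda\Sigma_n}\mid\mathcal F_{t_n}]\le e^{\lambda^2\ell T/2}$ for all $\lambda\in\mathbb R$. Integrating over a centred Gaussian $\lambda$ with variance $1/(2\ell T)$ gives
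$$\mathbb E\big[e^{\Sigma_n^2/(4\ell T)}\mid\mathcal F_{t_n}\big]\le\sqrt2.$$
By convexity of the exponential,
$$\mathbb E\exp\Big(\sum_n\frac{w_n\Sigma_n^2}{4\ell T}\Big)\le1+\sum_n\mathbb E\Big[w_n\big(e^{\Sigma_n^2/(4\ell T)}-1\big)\Big]\le\exp\Big(\sum_n\mathbb Ew_n\Big).$$
Multiply over the independent paths, sum over the sign patterns, and apply Jensen's inequality. This yields
$$\mathbb E\max_v\sum_{m,n}w_n^m\Sigma_n^m(v)^2\le4\ell T\Big(\ell\nu+M\sum_n\mathbb Ew_n\Big).$$

**Step 3: summation over the groups.** Multiply the last bound by $hL/M$ and add over the groups. Each date belongs to at most one group, so
$$\mathbb E\sup_{\psi\in\mathcal H_s}\|S'\psi\|_M^2\le C\big(1+hL\nu\nu'/M\big).$$
The last term satisfies
$$\frac{hL\nu\nu'}M\le\begin{cases}CNLB^{2d}\kappa^{-2d-2}\le CN\kappa^{7/2-2d},&j=2,\\[2pt]CNB^d\kappa^{-d-1}=CN\kappa^{-d-1/2},&j=1.\end{cases}$$
Both bounds are at most $CN\kappa^{-5/2}$ for $d\ge3$. Together with (13), this proves (12).

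**Step 4: summation over the scales.** For any $a>0$,
$$\mathbb E\sup_{\|\psi\|_\infty\le a}\|S\psi\|_M^2\le Ca^2\,\mathbb E\Big(\sum_k|\Delta W_k|\Big)^2\le CNa^2.\tag{14}$$
This proves the lemma if $r\le\rho$. Otherwise, put $s_i=2^i\rho$ and choose $I$ with $r\le s_I<2r$. Extend $\varphi$ to $\mathbb R^{jd+2}$, and let $\varphi_i$ take on each $s_i$-cube the value of $\varphi$ at its centre. Then
$$\|\varphi-\varphi_0\|_\infty\le\rho,\qquad\varphi_i-\varphi_{i+1}\in s_i\mathcal H_{s_i},\qquad\varphi_I\in s_I\mathcal H_{s_I}.$$
By (12), (14) and Minkowski's inequality,
$$\Big(\mathbb E\sup_\varphi\|S\varphi\|_M^2\Big)^{1/2}\le C\rho\sqrt N+C\sum_{i=0}^I2^i\rho\big(1+\sqrt N\,2^{-5i/4}\big)\le C(r+\sqrt\omega).\qquad∎$$

## Appendix B. Proof of Lemma 4.4

We use a discrete form of Khas'minskii's lemma [15]. Let $\xi_0,\dots,\xi_N$ be nonnegative and adapted, and put $\Sigma_k=\sum_{i\ge k}\xi_i$. If $\mathbb E[\Sigma_k\mid\mathcal F_{t_k}]\le\beta$ for all $k$, then
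$$\mathbb E\big[e^{\Sigma_k/(2\beta)}\mid\mathcal F_{t_k}\big]\le1+\beta^{-1}\mathbb E[\Sigma_k\mid\mathcal F_{t_k}].\tag{15}$$
Indeed, $\Sigma_k^p\le p!\sum_{k\le i_1\le\dots\le i_p}\xi_{i_1}\cdots\xi_{i_p}$. Successive conditioning bounds the conditional expectation of this sum by $p!\,\beta^{p-1}\mathbb E[\Sigma_k\mid\mathcal F_{t_k}]$. Summing the exponential series gives (15).

In this appendix, $C$ does not depend on $\eta$. Let $J=\lceil2\rho/h\rceil+1$. At most $J$ grid times lie within $\varepsilon$ of a given time. Since $1/N\le\rho\le N^{-1/2}$, we have $J\le CN\rho\le C\sqrt N$. By $d\ge3$ and (5),
$$\sum_{i\ge1}\varepsilon^d(ih)^{-d/2}\le C\eta^d,\qquad M(J\varepsilon^d)^j\le C\eta^d.\tag{16}$$
We take $\eta$ small, and then $N$ so large that $\varepsilon\le\tau/8$ and $\#\mathcal K\ge\tau N/(4T)$.

Fix $m$ and $n\in\mathcal I$. An index $k\in\mathcal K$ can fail to satisfy $\gamma^m_k\chi^m_{n,k}=1$ for three reasons. We show that each affects at most $\#\mathcal K/4$ indices, except with probability $e^{-c\sqrt N}$.

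**Case I: a small increment.** The events $|\Delta W^m_k|_2<\eta\sqrt h$ are independent, and each has probability at most $\eta\le1/8$. The claim follows from Hoeffding's inequality [6].

**Case II: a nearby point on the same path.** For $k<N$, let $D_k$ count the indices $i$ with $k<i\le\min\{k+J,N\}$ and $|X_i^m-X_k^m|\le\varepsilon$. The number of affected indices is at most $2\sum_kD_k$.

By (4) and (16), we have $\mathbb E[D_k\mid\mathcal F_{t_k}]\le C\eta^d$, and (15) applies with $\beta=2$ when $\eta$ is small. Thus
$$\mathbb E[e^{D_k/4}\mid\mathcal F_{t_k}]\le1+C\eta^d.$$
The variable $D_k$ is determined by the path up to step $k+J$. We can therefore condition successively within each residue class modulo $J$. Hölder's inequality across the $J$ classes then gives
$$\mathbb E\exp\Big(\frac1{4J}\sum_kD_k\Big)\le\exp(C\eta^dN/J).$$
For small $\eta$, Markov's inequality yields
$$\mathbb P\Big(2\sum_kD_k>\#\mathcal K/4\Big)\le e^{-cN/J}\le e^{-c\sqrt N}.$$

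**Case III: a nearby input from another path.** Condition on path $m$, and mark the quantities of one other path by a prime. Put
$$E=\{|q'_i-q_n^m|\le\varepsilon\text{ for some }i\},\qquad\xi_i=\#\{k\in\mathcal K:|p_i'-p_k^m|\le\varepsilon\},\qquad U=\mathbf 1_E\sum_i\xi_i.$$
The number of $k\in\mathcal K$ with $\chi^m_{n,k}<1$ is at most the sum of $U$ over the other paths. These are $M-1$ conditionally independent copies of $U$.

We have $\mathbb P(E)\le C(J\varepsilon^d)^{j-1}$. This is trivial for $j=1$. For $j=2$ it follows from (4), because $t_n\ge\tau$.

Let $i_0$ be the last index with $t_{i_0}\le t_n+\varepsilon$. The event $E$ is determined by the primed path up to $i_0$. Moreover, $\xi_i=0$ unless $t_i\ge t_{i_0}+\tau/4$. Hence (4) gives
$$\mathbb E\Big[\sum_i\xi_i\Bigm|\mathcal F'_{t_{i_0}}\Big]\le CNJ\varepsilon^d.$$
We also have $\xi_i\le J$ and $\mathbb E[\xi_{i+l}\mid\mathcal F'_{t_i}]\le CJ\varepsilon^d(lh)^{-d/2}$ for $l\ge1$. By (16), inequality (15) applies with $\beta=2J$ when $\eta$ is small. Applying it at $i_0$ on the event $E$, we find
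$$\mathbb Ee^{U/(4J)}\le1+C\,\frac NJ\,(J\varepsilon^d)^j.$$
By the second bound in (16), the product of these moments over the other paths is at most $\exp(C\eta^dN/J)$. Markov's inequality gives the claim as in Case II.

Outside the three exceptional events, $G_n^m\ge\#\mathcal K/4$. There are at most $N^{jd+1}$ pairs $(m,n)$. A union bound completes the proof for large $N$, after decreasing $c$. ∎
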